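# DEGREES OF FREEDOM AND THE UNIVERSAL CONSISTENCY OF KERNEL METHODS WITH A CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

We ask how little regularization a kernel classifier can use while remaining consistent for all distributions. The loss is any nonnegative, convex, classification-calibrated function. The kernels are continuous and may change with the sample size $n$, and the regularization parameter $\lambda_n$ is positive. We assume an approximation condition, which holds for a fixed universal kernel when $\lambda_n\to0$.

We prove that three properties are equivalent:

- The excess conditional surrogate risk tends to zero in probability for every distribution.
- The expected training loss tends to the optimal risk for every distribution.
- The ridge degrees of freedom are $o(n)$ for every input distribution.

For the usual smooth losses, the first property says that the conditional probability estimates are universally consistent. The third does not involve the loss.

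For universal consistency in classification error, the third condition is sufficient. Its weakening in which the number of design points is multiplied by any diverging factor is necessary. The condition itself is necessary for least squares with any fixed universal kernel. It is also necessary for all the losses above with a fixed Gaussian or Sobolev kernel. In dimension $d$ it then reads $\log(1/\lambda_n)=o(n^{1/d}\log n)$ and $\lambda_nn^{2s/d}\to\infty$, respectively, where $s$ is the Sobolev order.

*AMS subject classifications.* 62G20, 62H30, 68T05.

*Key words and phrases.* Classification, universal consistency, kernel methods, degrees of freedom, benign overfitting.

**1. Motivation.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y\in\{\pm1\}$. Given a convex loss $\phi$ and a kernel $K_n$ with reproducing kernel Hilbert space $H_n$, a kernel method computes

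$$\hat f_n=\arg\min_{f\in H_n}\Big[\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\frac{\lambda_n}{2}\|f\|_{H_n}^2\Big].\tag{1}$$

It predicts the label $1$ at $x$ when $\hat f_n(x)\ge0$. Support vector machines, kernel logistic regression and kernel least squares all have this form.

Zhang [20] showed that such a method estimates a loss-dependent transform of $\eta(x)=P(Y=1|X=x)$, and that a good estimate yields a good classifier. For kernels $h(x^Tx'+1)$ with $h$ entire and nonpolynomial, and bounded inputs, he deduced universal consistency when $\lambda_n\to0$ and $n\lambda_n\to\infty$. For the exponential loss he required $\lambda_n\log^2n\to\infty$. This leaves open which sequences $\lambda_n$ actually work, and whether the answer depends on the loss. For local averaging with probability weights, necessary and sufficient conditions go back to Stone [18]. We look for a corresponding result for (1).

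Many sufficient conditions are known. Steinwart [15, 16] derived them from covering numbers and stability, and the use of truncated predictors is developed in [17]. Zhang [21], Caponnetto and De Vito [7] and Bach [1] analyzed kernel least squares in terms of effective dimension, or degrees of freedom. Our sufficiency proof follows this line of work. The main contribution here is necessity.

The obstacle to necessity is that overfitting need not cause inconsistency [3]. In particular, Haas, Holzmüller, von Luxburg and Steinwart [10] constructed kernel sequences in fixed dimension that interpolate noisy data and are consistent for regular design densities. The known inconsistency theorems concern regression with special families of kernels, such as Laplace kernels [13], Sobolev kernels [6, 10] and periodic translation-invariant kernels [4]. Mu, Xiong and Shen [12] recently gave an exact condition for ridge regression with product exponential kernels, for the error at the training points. We know of no earlier characterization of universal consistency for general kernels, even with the squared loss.

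Let $G_n=[K_n(X_i,X_j)]$ be the Gram matrix. Our criterion is

$$\mathbf E\operatorname{tr}\big[G_n(G_n+n\lambda_nI)^{-1}\big]=o(n)\quad\text{for every distribution of }X.\tag{2}$$

For continuous kernels satisfying an approximation condition, Theorem 3.3 shows that (2) is equivalent to universal consistency in the sense of Definition 2.1. It is also equivalent to the absence of overfitting. Thus a method of the form (1) that overfits benignly on one distribution must be inconsistent on another.

The proof of necessity has two steps. First, if overfitting is benign, the solutions for independent samples do not interfere with each other. They can be added together, so the kernel can fit noise in samples much larger than $n$. Second, this spare capacity survives when the input distribution is concentrated on small sets. One can then create near repetitions of the inputs at infinitely many scales, and these turn the fitted noise into test error.

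Section 2 proves sufficiency. Section 3 proves necessity and treats the classification error. Section 4 computes the exact thresholds for several families of kernels.

**2. Degrees of freedom and estimation error.** The input space $\mathcal X$ is a complete separable metric space, each $K_n$ is continuous and positive semidefinite, and $\lambda_n>0$. The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with

$$\gamma=-\phi'(0)>0.$$

For convex losses this is exactly classification calibration [2]. No growth condition is imposed. Following [20], write

$$Q(\eta,p)=\eta\phi(p)+(1-\eta)\phi(-p),\qquad Q^*(\eta)=\inf_pQ(\eta,p),\qquad\Delta Q(\eta,p)=Q(\eta,p)-Q^*(\eta).$$

The risk of $f$ is $Q(f)=\mathbf E\phi(Yf(X))$, and its empirical version is $Q_n(f)$. The optimal risk is $\bar Q=\mathbf EQ^*(\eta(X))$. It equals the infimum of $Q(g)$ over bounded measurable $g$.

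DEFINITION 2.1. Let $X$ be independent of the sample. The method is *$\phi$-consistent* for a distribution if $\Delta Q(\eta(X),\hat f_n(X))\to0$ in probability. It is *Bayes consistent* if its expected classification error tends to the Bayes error. Either property is *universal* if it holds for every distribution.

A prediction $p$ of the wrong sign has $\Delta Q(\eta,p)\ge\Delta Q(\eta,0)$, which is positive for $\eta\ne1/2$. Hence $\phi$-consistency implies Bayes consistency.

DEFINITION 2.2. The *approximation condition* holds if, for every probability measure $\mu$ on $\mathcal X$ and every bounded measurable $g$, there are uniformly bounded $g_n\in H_n$ such that $g_n\to g$ in $\mu$-measure and $\lambda_n\|g_n\|_{H_n}^2\to0$.

A continuous kernel on a compact metric space is *universal* if its Hilbert space is dense in $C(\mathcal X)$. By Lusin's theorem, a fixed universal kernel satisfies the approximation condition whenever $\lambda_n\to0$. The same is true of the Gaussian kernel on $\mathbb R^d$, whose Hilbert space is dense in $C_0(\mathbb R^d)$ [14].

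We absorb the regularization into the kernel. Put

$$k_n=K_n/(n\lambda_n),\qquad\Phi_n(x)=k_n(x,\cdot),\qquad\|f\|_n^2=n\lambda_n\|f\|_{H_n}^2.$$

Then $\hat f_n$ minimizes

$$J(f)=\sum_i\phi(Y_if(X_i))+\tfrac12\|f\|_n^2.\tag{3}$$

We shall also use (3), with the same norm, for samples of other sizes. Its minimizer $f$ satisfies $J(f)\le J(0)$ and

$$f=\sum_i\beta_i\Phi_n(X_i),\qquad\beta_i\in-Y_i\,\partial\phi(Y_if(X_i)).\tag{4}$$

In particular, $\|\hat f_n\|_n^2\le2n\phi(0)$.

For a positive semidefinite matrix $A$, let $\operatorname{df}(A)=\operatorname{tr}[A(A+I)^{-1}]$. For independent $X_i\sim\mu$, define

$$D_n(\mu,m)=\mathbf E\operatorname{df}\big([k_n(X_i,X_j)]_{i,j\le m}\big),\qquad D_n(\mu)=D_n(\mu,n).$$

Condition (2) says that $D_n(\mu)=o(n)$ for all $\mu$. By eigenvalue interlacing, $D_n(\mu,m)$ is nondecreasing in $m$. We also need

$$v_n(x\,|\,x_1,\dots,x_j)=\sup\{f(x)^2:\ \|f\|_n\le1,\ f(x_1)=\dots=f(x_j)=0\}.$$

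This is the squared distance from $\Phi_n(x)$ to the span of $\Phi_n(x_1),\dots,\Phi_n(x_j)$.

LEMMA 2.1. *Let $A$ be the Gram matrix of vectors $u_1,\dots,u_m$, and let $v_i$ be the squared distance from $u_i$ to the span of the others. For every finite-dimensional subspace $E$,*

$$\sum_i\frac{v_i}{1+v_i}\le\operatorname{df}(A)\le\dim E+\sum_i\min\{1,\operatorname{dist}^2(u_i,E)\}.\tag{5}$$

*Consequently, if $D_n(\mu,m)\ge4\theta m$ and $\theta m\ge1$, then for every $j\le\theta m$ and $x_0\in\mathcal X$,*

$$P\big(v_n(X\,|\,x_0,X_1,\dots,X_j)>\theta\big)\ge\theta,\tag{6}$$

*where $X,X_1,\dots,X_j$ are independent with law $\mu$. The same holds with $x_0$ omitted.*

PROOF. The matrix $A+I$ is the Gram matrix of the vectors $u_i\oplus e_i$, with $e_i$ orthonormal. The reciprocal of $[(A+I)^{-1}]_{ii}$ is the squared distance from the $i$th of these vectors to the span of the others. It is therefore at least $1+v_i$, which gives the lower bound.

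For the upper bound, enlarge $E$ by those $u_i$ at distance at least $1$ from it. Let $r$ be the new dimension. Projection gives $A=A_1+A_2$, where $A_1$ has rank at most $r$ and $A_2$ is the Gram matrix of the residuals. By Weyl's inequality, the $(r+l)$th eigenvalue of $A$ is at most the $l$th eigenvalue of $A_2$. Thus $\operatorname{df}(A)\le r+\operatorname{tr}A_2$.

Finally, take $E$ to be the span of $\Phi_n(x_0),\Phi_n(X_1),\dots,\Phi_n(X_j)$. If $\pi$ denotes the probability in (6), then (5) gives $4\theta m\le j+1+m(\theta+\pi)$. Hence $\pi\ge\theta$. □

Let $T_M$ denote truncation to $[-M,M]$, and put $\psi_M(v)=\phi(T_Mv)$. This function is bounded and Lipschitz. The loss decreases on $(-\infty,0]$. On the right it is either eventually nondecreasing or decreases to a limit. Therefore

$$\psi_M\le\phi+\varepsilon_M,\qquad\text{where }\varepsilon_M=\phi(M)-\inf_{v\ge M}\phi(v)\to0\text{ as }M\to\infty.\tag{7}$$

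The next bound is used in both directions of the characterization.

LEMMA 2.2. *Let $P_m$ be the empirical measure of $m$ observations from a distribution $P$ with input marginal $\mu$. For every fixed measurable $g$ and every $R\ge1$,*

$$\mathbf E\sup_{\|f\|_n^2\le R^2m}\big|(P_m-P)\,\psi_M\big(Y(g+f)(X)\big)\big|\le CR\Big(\frac{D_n(\mu,m)+1}{m}\Big)^{1/4},$$

*where $C$ depends only on $\phi$ and $M$.*

PROOF. By symmetrization and contraction [11], the left-hand side is at most a constant times

$$m^{-1/2}+\mathbf E\sup_f\Big|\frac1m\sum_i\epsilon_iT_M\big(g(X_i)+f(X_i)\big)\Big|,$$

where the $\epsilon_i$ are independent random signs. Condition on the inputs. Let $A$ be their Gram matrix for $k_n$, and put $t=((\operatorname{df}(A)+1)/m)^{1/2}\le\sqrt2$. The eigenvectors with eigenvalue above $t$ span a space $U$ of dimension at most $\operatorname{df}(A)(1+t)/t\le3tm$.

The vector $(f(X_i))_i$ has the form $A^{1/2}w$ with $|w|^2\le R^2m$. It is thus within distance $R\sqrt{tm}$ of $U$. Replacing it by its projection $u\in U$ changes the average above by at most $R\sqrt t$.

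Now write $T_M(z)=\int_{-M}^M(\mathbf 1(z>s)-\frac12)\,ds$. For fixed $s$, the sets $\{i:g(X_i)+u_i>s\}$, $u\in U$, have VC dimension at most $\dim U$. Their Rademacher average is at most an absolute constant times $((\dim U+1)/m)^{1/2}$ [19], which is $O(\sqrt t)$. Integration over $s$ and Jensen's inequality finish the proof. □

THEOREM 2.1. *Assume the approximation condition. If $D_n(\mu)=o(n)$, then for every distribution with input marginal $\mu$ the method is $\phi$-consistent and $\mathbf EQ_n(\hat f_n)\to\bar Q$.*

PROOF. Comparing $\hat f_n$ with the functions $g_n$ of Definition 2.2 gives $\limsup\mathbf EQ_n(\hat f_n)\le\bar Q$. By Lemma 2.2 and (7), for each $M$,

$$\bar Q\le\mathbf EQ(T_M\hat f_n)\le\mathbf EQ_n(\hat f_n)+\varepsilon_M+o(1).$$

This proves the claim about the training loss. It also gives

$$\limsup_n\mathbf E\,\Delta Q\big(\eta(X),T_M\hat f_n(X)\big)\le\varepsilon_M.$$

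Fix $\eta$. In each of the two directions, the convex function $\Delta Q(\eta,\cdot)$ either never increases or tends to infinity. Hence, for all sufficiently large $M$,

$$\min\{1,\Delta Q(\eta,p)\}\le\Delta Q(\eta,T_Mp)\quad\text{for all }p.$$

The probability that this fails at $\eta=\eta(X)$ tends to zero as $M\to\infty$. Letting first $n$ and then $M$ tend to infinity, we obtain $\mathbf E\min\{1,\Delta Q(\eta(X),\hat f_n(X))\}\to0$. □

**3. Necessity of the degrees of freedom condition.** For a closed set $Z\subset\mathcal X$, let $\mathcal P(Z)$ be the probability measures on $Z$ with the topology of weak convergence. This space is completely metrizable. We construct the bad distributions by a category argument, a device used for Bayes estimates by Freedman [9]. Sections 3.1 and 3.2 do not require the approximation condition.

3.1. *Saturated sets.*

DEFINITION 3.1. A nonempty closed set $Z$ is *saturated* if, for some $a>0$, the measures $\nu$ with $\limsup_nD_n(\nu)/n>a$ are dense in $\mathcal P(Z)$.

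THEOREM 3.1. *Let $Z$ be saturated, and let the label be independent of the input with $P(Y=1)=\eta\in(1/2,1)$. Then Bayes consistency fails for all input distributions in a dense $G_\delta$ subset of $\mathcal P(Z)$.*

PROOF. Let $e_n(\nu)=P(\hat f_n(X)<0)$ when the inputs have law $\nu$. The expected excess error is $(2\eta-1)e_n(\nu)$.

Since $\Phi_n$ is continuous and (3) is strongly convex, $\hat f_n(x)$ is continuous in $(x,X_1,\dots,X_n)$ for fixed labels. The event defining $e_n$ is therefore open, and $e_n$ is lower semicontinuous. Thus the sets

$$U_l=\{\nu\in\mathcal P(Z):e_n(\nu)>b\text{ for some }n\ge l\}$$

are open. By Baire's theorem, it suffices to find $b>0$ for which all of them are dense.

*Step 1: a discrete approximation.* Put $\theta=a/4$. Take $\nu$ with $D_n(\nu)\ge4\theta n$ for infinitely many $n$, and let $n$ be a large such integer. Draw $m=\lfloor\theta n\rfloor$ points $x_1,\dots,x_m$ from $\nu$, and set

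$$I=\{i:v_n(x_i\,|\,x_j,\ j\ne i)>\theta\}.$$

By (6), $\mathbf E|I|\ge\theta m$, so $|I|\ge\theta m/2$ with probability at least $\theta/2$. The empirical measure $\hat\nu$ of these points tends to $\nu$ in probability. We may therefore fix points such that $|I|\ge\theta m/2$ and $\hat\nu$ lies in a prescribed neighborhood of $\nu$. Each $x_i$ with $i\in I$ differs from the other points and has mass $1/m$. It remains to bound $e_n(\hat\nu)$ below.

*Step 2: one negative label.* Let $q=1-\eta$ and $c_0=\theta e^{-2/\theta}/4$. Choose $M$ with $\phi(0)/(q\gamma M)\le c_0$. Let $B$ be the largest absolute value of a subgradient of $\phi$ at $-M$. Choose an integer $T$ with

$$M+\theta(B-T\gamma)<0.$$

Let $S$ be a labeled sample of size $n-T$ with inputs from $\hat\nu$. For $i\in I$, let $f^{(r)}$ minimize (3) for $S$ together with $r$ copies of $(x_i,-1)$. Let $A_i$ be the event that $S$ avoids $x_i$, and put $E_i=A_i\cap\{f^{(1)}(x_i)\le M\}$.

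Consider a sample of size $n'=n-T+1$. Count the $i\in I$ for which $x_i$ occurs exactly once, has label $-1$, and receives a fitted value above $M$. The expected count is

$$n'\frac qm\sum_{i\in I}P(A_i\setminus E_i).$$

Each such observation has loss at least $\gamma M$, and the total loss is at most $n'\phi(0)$. Hence $m^{-1}\sum_{i\in I}P(A_i\setminus E_i)\le c_0$. Since $P(A_i)\ge e^{-2/\theta}$ for large $n$,

$$\frac1m\sum_{i\in I}P(E_i)\ge c_0.\tag{8}$$

*Step 3: $T$ negative labels.* We claim that $f^{(T)}(x_i)<0$ on $E_i$. As in the leave-one-out analysis of [20], we compare the optimality conditions of two nearby problems. By (4),

$$h=f^{(T)}-f^{(1)}=\sum_{j\in S}\delta_j\Phi_n(X_j)+\delta\,\Phi_n(x_i),$$

where $\delta_j$ is the change in the $j$th coefficient and $\delta$ is the change in the total coefficient at $x_i$. Monotonicity of the subdifferential gives $\delta_jh(X_j)\le0$. Since $S$ avoids $x_i$ and $i\in I$,

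$$\theta\delta^2\le\|h\|_n^2=\sum_{j\in S}\delta_jh(X_j)+\delta h(x_i)\le\delta h(x_i).$$

Suppose that $f^{(T)}(x_i)\ge0$. Each of the $T$ coefficients at $x_i$ is then at most $-\gamma$, while the coefficient in $f^{(1)}$ is at least $-B$. Thus $\delta\le B-T\gamma<0$, and $h(x_i)\le\theta\delta$. This yields $f^{(T)}(x_i)\le M+\theta(B-T\gamma)<0$, a contradiction.

Finally, sum over the positions of the $T$ copies in a sample of size $n$. The corresponding events are disjoint, so (8) gives

$$e_n(\hat\nu)\ge\frac1m\sum_{i\in I}\binom nT\Big(\frac qm\Big)^TP(E_i)\ge c_0\Big(\frac qT\Big)^T.$$

The last quantity depends only on $a$, $\phi$ and $\eta$. Take $b$ to be half of it. □

THEOREM 3.2. *If the method is universally Bayes consistent, then $D_n(\mu,m_n)=o(m_n)$ for every $\mu$ and every sequence of integers with $m_n/n\to\infty$.*

PROOF. Suppose that $D_n(\mu,m_n)\ge4\theta m_n$ along a subsequence, for some $\theta\in(0,1/4]$. We construct a saturated set. Define

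$$g_n(x)=P\big(v_n(x\,|\,X_1,\dots,X_{\lfloor\theta m_n\rfloor})>\theta\big),\qquad X_j\sim\mu.$$

By (6), $\int g_n\,d\mu\ge\theta$. Along a further subsequence, $g_n$ converges weakly in $L^2(\mu)$ to some $g$. The set $W=\{g\ge\theta/2\}$ has positive measure. Let $Z$ be the support of the restriction of $\mu$ to $W$.

Consider the probability measures $\nu$ whose density with respect to $\mu$ is bounded and vanishes outside $W$. They are dense in $\mathcal P(Z)$. Indeed, they form a convex set, and conditioning $\mu$ on the intersection of $W$ with a small ball approximates any point mass in $Z$.

Fix such a $\nu$. Rejection sampling from $X_1,X_2,\dots$ produces independent points $X_1',X_2',\dots$ with law $\nu$. Since $m_n/n\to\infty$, the first $n-1$ of them occur among the first $\lfloor\theta m_n\rfloor$ proposals with probability tending to one. For an independent $X'\sim\nu$, it follows that

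$$P\big(v_n(X'\,|\,X_1',\dots,X_{n-1}')>\theta\big)\ge\int g_n\,d\nu-o(1)\ge\theta/2-o(1).$$

By (5), $\limsup D_n(\nu)/n\ge\theta^2/4$. This bound does not depend on $\nu$, so $Z$ is saturated. Theorem 3.1 gives a contradiction. □

3.2. *Benign overfitting persists in larger samples.* We first show that a method violating (2) overfits labels that are nearly pure noise.

LEMMA 3.1. *If (2) fails, there are an input distribution $\mu'$, a constant $c>0$ and an infinite set $\mathcal N$ such that, for every constant $\eta\in[1/2,3/4]$,*

$$\mathbf EQ_n(\hat f_n)\le\phi(0)-c,\qquad n\in\mathcal N.$$

PROOF. Suppose that $D_n(\mu)\ge4\theta n$ for infinitely many $n$, and consider large such $n$. Fix $x_0$, and put $\mu'=(\theta/2)\mu+(1-\theta/2)\delta_{x_0}$. For a sample from $\mu'$, let

$$I=\{i:v_n(X_i\,|\,X_j,\ j\ne i)>\theta\}.$$

The point $X_i$ is drawn from the component $\mu$ with probability $\theta/2$. With probability tending to one, at most $\theta n$ of the other points are drawn from that component. Hence (6) gives $\mathbf E|I|\ge\theta^2n/4$.

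For $i\in I$, let $u_i$ be the function of minimal norm with $u_i(X_j)=\mathbf 1(i=j)$ for all $j$. Then $\|u_i\|_n^2\le1/\theta$. Consider

$$f=t\sum_{i\in I}(Y_i-\mathbf EY)\,u_i.$$

The labels are independent of each other and of the inputs, so $\mathbf E\|f\|_n^2\le t^2\mathbf E|I|/\theta$. The margin $Y_if(X_i)$ is zero for $i\notin I$ and lies in $[t/2,3t/2]$ for $i\in I$.

Choose $0<t\le\gamma\theta/4$ so small that $\phi(v)\le\phi(0)-\gamma v/2$ on $[0,3t/2]$. Then

$$n\,\mathbf EQ_n(\hat f_n)\le\mathbf EJ(f)\le n\phi(0)-\frac{\gamma t}{8}\mathbf E|I|.\qquad\square$$

LEMMA 3.2. *Consider a distribution with input marginal $\mu$. Suppose that there are constants $p\in\mathbb R$ and $c>0$ such that, along a subsequence,*

$$\hat f_n(X)\to p\text{ in probability},\qquad\mathbf EQ_n(\hat f_n)\le\mathbf E\phi(Yp)-c.$$

*Then the method is not universally Bayes consistent.*

PROOF. Choose $M>|p|$ with $\varepsilon_M\le c/4$. Fix an integer $L$. Take $L$ independent samples of size $n$, and let $f_1,\dots,f_L$ be their solutions. Let $P_m$ be the pooled empirical measure, where $m=Ln$. Put

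$$F=p+\sum_{l=1}^L(f_l-p).$$

At a fresh input, $F\to p$ in probability. An input in the $l$th sample is fresh for all the other solutions, so there $F-f_l\to0$ in probability. Since $\psi_M$ is bounded and Lipschitz, (7) gives

$$\mathbf E\,(P-P_m)\psi_M(YF(X))\ge3c/4-o(1).\tag{9}$$

Write $F=g+f$, where $g=p+L(\mathbf Ef_1-p)$ is deterministic and $f=\sum_l(f_l-\mathbf Ef_l)$. By independence,

$$\mathbf E\|f\|_n^2\le L\,\mathbf E\|f_1\|_n^2\le2\phi(0)m.$$

By Markov's inequality, we can choose $R\ge1$, independently of $L$, so that the event $\|f\|_n^2>R^2m$ contributes at most $c/4$ to (9). Lemma 2.2 now yields

$$c/2-o(1)\le CR\Big(\frac{D_n(\mu,Ln)+1}{Ln}\Big)^{1/4}.$$

Thus $D_n(\mu,Ln)\ge aLn$ for all large $n$ in the subsequence, with $a>0$ independent of $L$. Letting $L$ increase sufficiently slowly with $n$, we violate the necessary condition of Theorem 3.2. □

3.3. *The characterization.*

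THEOREM 3.3. *Under the standing assumptions of Section 2 and the approximation condition, the following are equivalent:*

(a) *The method is universally $\phi$-consistent.*

(b) *It is $\phi$-consistent for every distribution in which $\eta$ is a constant in $(1/2,1)$.*

(c) *$\mathbf EQ_n(\hat f_n)\to\bar Q$ for every distribution.*

(d) *$D_n(\mu)=o(n)$ for every probability measure $\mu$ on $\mathcal X$.*

PROOF. Theorem 2.1 shows that (d) implies (a) and (c), and (a) plainly implies (b). Suppose that (d) fails, and take $\mu'$, $c$ and $\mathcal N$ from Lemma 3.1. Since $Q^*(1/2)=\phi(0)$, the choice $\eta=1/2$ violates (c). It remains to rule out (b).

For $0<\eta<1$, the minimizers of $Q(\eta,\cdot)$ form a nonempty compact interval. The intervals for two different values of $\eta$ have disjoint interiors. Otherwise both $\phi(p)$ and $\phi(-p)$ would be constant on an interval, whereas $\phi$ is strictly decreasing on $(-\infty,0]$. The minimizer is therefore unique for all but countably many $\eta$.

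The concave function $Q^*$ is continuous at $1/2$. We can thus choose $\eta\in(1/2,3/4]$ with a unique minimizer $p$ and with $Q^*(\eta)\ge\phi(0)-c/2$. Under (b), $\hat f_n(X)\to p$ in probability for the distribution given by $\mu'$ and $\eta$. Lemma 3.2 applies with $c/2$ in place of $c$.

The counterexample to Bayes consistency that it provides comes from Theorem 3.1, and so has a constant conditional probability in $(1/2,1)$. This contradicts (b). □

COROLLARY 3.1. *For a fixed universal kernel $K$ on a compact metric space, the method is universally $\phi$-consistent if and only if $\lambda_n\to0$ and (2) holds.*

PROOF. Only the necessity of $\lambda_n\to0$ remains. Suppose that $\lambda_n\ge\lambda>0$ infinitely often, and let $X$ equal a fixed point $x$. Then $\hat f_n(x)$ minimizes $Q(\hat\eta,u)+\lambda_nu^2/(2K(x,x))$, where $\hat\eta$ is the proportion of positive labels.

Choose $p>0$ such that $\phi$ is differentiable at $\pm p$ and $\phi'(p)<0$. The derivative of $Q(\eta,\cdot)$ at $p$ is positive for $\eta=0$ and negative for $\eta=1$. Choose $\eta$ for which it lies in $(-\lambda p/K(x,x),0)$. Along the subsequence, $\hat f_n(x)\le p$ with probability tending to one. On that event, $\Delta Q(\eta,\hat f_n(x))\ge\Delta Q(\eta,p)>0$. □

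For least squares, consistency of the signs already forces (2).

THEOREM 3.4. *Let $\phi(v)=(1-v)^2$, let $K$ be a fixed universal kernel on a compact metric space, and let $\lambda_n\to0$. The method is universally Bayes consistent if and only if (2) holds.*

PROOF. Sufficiency follows from Theorem 2.1. Suppose that the method is universally Bayes consistent and (2) fails. Use the marginal $\mu'$ of Lemma 3.1. The solution is linear in the labels:

$$\hat f_n(x)=\sum_iw_i(x)Y_i,$$

where the weights depend only on the inputs.

Choose $g$ in the Hilbert space of $K$ with $1/2\le g\le1$, and let $\eta=(1+tg)/2$ with $0<t\le1/2$. Given the inputs, $\hat f_n$ has mean $t\hat g$, where $\hat g$ is the ridge fit to the values $g(X_i)$. Its Hilbert norm is at most that of $g$. Hence $|\hat g|\le C$, with $C$ independent of $n$ and $t$.

The centered variable $\xi=\hat f_n(x)-t\hat g(x)$ has variance at least $\frac34|w(x)|^2$ and fourth moment $O(|w(x)|^4)$. By Hölder's inequality, $\mathbf E\xi_-=\frac12\mathbf E|\xi|$ is at least a constant times $|w(x)|$. The Paley–Zygmund inequality gives $P(\xi\le-c_1|w(x)|)\ge c_1$ for an absolute constant $c_1>0$. The expected excess classification error is therefore at least

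$$\frac{tc_1}{2}\,P\big(|w(X)|>Ct/c_1\big).$$

The law of $w(X)$ does not depend on $t$, and $t$ can be arbitrarily small. It follows that $|w(X)|\to0$ in probability. For $\eta\equiv1/2$ we then have $\hat f_n(X)\to0$ in probability. Lemmas 3.1 and 3.2, with $p=0$, give a contradiction. □

**4. Examples of exact thresholds.** In this section the kernel is fixed, $\lambda_n\to0$, and $\phi$ is any loss allowed in Section 2. In each example the condition implies (2), and its failure produces inconsistency in classification error. The thresholds are therefore exact for both notions of consistency.

4.1. *A condition that does not depend on the kernel.*

THEOREM 4.1. *Let $\lambda_n\to0$. The method is universally Bayes consistent for every universal kernel on every compact metric space if and only if $\liminf n\lambda_n>0$.*

PROOF. The set $\{K(x,\cdot):x\in\mathcal X\}$ is compact in the Hilbert space. It lies within squared distance $\varepsilon$ of a finite-dimensional space $E$. By (5), $D_n(\mu)\le\dim E+\varepsilon/\lambda_n$. If $\liminf n\lambda_n>0$, this gives (2).

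Otherwise choose $n_1<n_2<\cdots$ with $\sum_jn_j\lambda_{n_j}<\infty$. On $[0,1]$, let

$$K(x,x')=e^{-|x-x'|}+\sum_jn_j\lambda_{n_j}\big(1-n_j^3|x-x'|\big)_+.$$

This kernel is continuous and universal. For $n=n_j$, the function $(1-n^3|\cdot-x|)_+$ has $\|\cdot\|_n$-norm at most one. In a uniform sample of size $n^2$, a given point has no neighbor within $n^{-3}$ with probability tending to one. By (5), the uniform distribution $\mu$ satisfies $D_n(\mu,n^2)\ge n^2/4$ for large $j$. Apply Theorem 3.2. □

4.2. *Gaussian and entire kernels.* Consider

$$K(x,x')=w(x)w(x')\sum_{j\ge0}b_j(x^Tx')^j,\qquad b_j>0,\qquad\log(1/b_j)\asymp j\log j\ \text{ as }j\to\infty,\tag{10}$$

where $w$ is positive and continuous. This includes the Gaussian kernel of any fixed width. It also includes the kernels $h(x^Tx'+1)$ of [20] when the Taylor coefficients of $h$ have the stated decay, as they do for $h=\exp$. On compact sets these kernels are universal by the Stone–Weierstrass theorem.

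THEOREM 4.2. *Let $K$ satisfy (10) on a compact subset of $\mathbb R^d$ with nonempty interior, or let $K$ be a Gaussian kernel on $\mathbb R^d$. Let $\lambda_n\to0$. The method is universally Bayes consistent if and only if*

$$\log(1/\lambda_n)=o(n^{1/d}\log n).\tag{11}$$

PROOF. Assume (11). Given $\mu$ and $\varepsilon>0$, choose a ball of measure at least $1-\varepsilon$. Represent $K$ by weighted monomial features. Let $E$ be the span of the coordinates of degree at most $N=\lfloor\varepsilon n^{1/d}\rfloor$. For large $n$, the features of $k_n$ on the ball lie within squared distance

$$e^{-cN\log N}/(n\lambda_n)=o(1)$$

of $E$. By (5), $D_n(\mu)\le(N+1)^d+\varepsilon n+o(n)$. Thus (2) holds.

Conversely, suppose that $\log(1/\lambda_n)\ge c\,n^{1/d}\log n$ along a subsequence. We show that any closed cube $Z\subset\mathcal X$ is saturated. Let $\nu$ have a bounded Lebesgue density on $Z$; such measures are dense in $\mathcal P(Z)$. Put $N=\lfloor\delta n^{1/d}\rfloor$ and $m=\binom{N+d}{d}$, where $\delta<1/2$ will be chosen independently of $\nu$. Then $m\sim\delta^dn/d!$.

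Given $X_2,\dots,X_m$, there is a polynomial $u$ of degree at most $N$ that vanishes at these points and has $\sup_Z|u|=1$. Its coefficients are at most $C^N$ in absolute value. A monomial of degree $j$, multiplied by $w$, has squared Hilbert norm at most $1/b_j$. Hence

$$\|wu\|_n^2\le n\lambda_ne^{CN\log N}.$$

The multivariate Remez inequality [5] states that $\sup_Z|u|\le(4d/\varepsilon)^N\sup_W|u|$ whenever $W\subset Z$ has relative volume at least $\varepsilon$. Taking $\varepsilon$ small in terms of the density bound, we obtain $|u(X_1)|\ge e^{-C_\nu N}$ with probability at least $1/2$. For large $n$, on this event,

$$v_n(X_1\,|\,X_2,\dots,X_m)\ge e^{-C'N\log N}/(n\lambda_n).$$

Here $C'$ does not depend on $\nu$, because $N\log N$ eventually absorbs $C_\nu N$.

Choose $\delta$ with $C'\delta<c/2$. The last bound exceeds one for large $n$ in the subsequence. By (5), $D_n(\nu)\ge D_n(\nu,m)\ge m/4$. Thus $Z$ is saturated, and Theorem 3.1 applies. □

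4.3. *Sobolev kernels.* This family contains the Laplace and Matérn kernels. At the critical order of regularization we need a direct argument. As in the regression results [6, 10, 13], it uses a norm bound to spread fitted noise over a set of positive measure. Here we must also control the sign on that set.

THEOREM 4.3. *Suppose that the Hilbert space of $K$ is $H^s([0,1]^d)$ with an equivalent norm, where $s>d/2$. Let $\lambda_n\to0$. The method is universally Bayes consistent if and only if $t_n=\lambda_nn^{2s/d}\to\infty$.*

PROOF. Let $\Pi$ be the polynomials of degree less than $s$, and let $|u|_s$ be the Sobolev seminorm of order $s$. We use three standard facts.

- On the unit cube, $\inf_{\pi\in\Pi}\|u-\pi\|_{H^s}\le C|u|_s$ [8], and $H^s$ embeds in a Hölder space.
- The squared seminorms over the cells of a partition sum to at most $|u|_s^2$. Rescaling a cube of side $h$ to the unit cube multiplies the squared seminorm by $h^{2s-d}$.
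- If the $u_i$ are disjointly supported copies of a fixed smooth bump, with central value one and radius $\rho=\delta m^{-1/d}\le1$, then

$$\Big\|\sum_ic_iu_i\Big\|_n^2\le\kappa\sum_ic_i^2,\qquad\kappa=Ct_n\delta^{d-2s}(m/n)^{2s/d-1}.\tag{12}$$

The last fact follows by scaling for integer orders and by interpolation for the other orders.

Fix disjoint closed balls $B_1,\dots,B_r$ in the open unit cube such that no nonzero element of $\Pi$ has a zero in every ball. Small balls around a unisolvent set have this property.

*Case 1: $t_n\to\infty$.* Partition the cube into about $\varepsilon n$ equal cubes of side $h$. In each cell, mark the centers of the rescaled balls. By the first two facts, a function vanishing at all marked points satisfies $\sup u^2\le Ch^{2s-d}|u|_s^2$. Thus $v_n(x\,|\,\text{marked points})\le C_\varepsilon/t_n\to0$ uniformly in $x$. By (5), $\limsup D_n(\mu)/n\le r\varepsilon$, and (2) follows.

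*Case 2: $t_n\to0$ along a subsequence.* In a uniform sample of size $m$, a given point has no neighbor within $\delta m^{-1/d}$ with probability at least $1/2$, if $\delta$ is small. Let $m/n\to\infty$ so slowly that $\kappa\le1$ in (12). Then (5) gives $D_n(\mu,m)\ge m/4$ for the uniform distribution $\mu$. Theorem 3.2 applies.

*Case 3: $t_n\to t\in(0,\infty)$ along a subsequence.* We first prove a geometric fact. For all $C_0,v_0>0$ there is $b>0$ such that, on the unit cube,

$$|u|_s\le C_0\ \text{ and }\ \min_{B_j}u\le-v_0\text{ for all }j\quad\Longrightarrow\quad\operatorname{vol}\{u<0\}\ge b.\tag{13}$$

Otherwise, take a sequence $u_l$ satisfying the hypotheses with $\operatorname{vol}\{u_l<0\}\to0$. Write $u_l=\pi_l+w_l$, where $\pi_l\in\Pi$ and the $w_l$ are bounded in a Hölder norm. If a subsequence of the $\pi_l$ is bounded, equicontinuity gives a contradiction. If not, a subsequence of $u_l/\|\pi_l\|_\infty$ converges uniformly to a nonzero $\pi\in\Pi$. This polynomial is nonnegative everywhere and nonpositive somewhere in each ball. That is impossible by the choice of the balls, so (13) holds.

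Now let $\eta\equiv3/4$. Let $X$ be uniform with probability $p$ and equal to the origin otherwise, where $p$ will be small. Put $m=pn$. Compare $\hat f_n$ with a constant function that minimizes the training loss at the origin. With probability tending to one, this constant is bounded and there are at most $2m$ uniform observations. The comparison then gives

$$\|\hat f_n\|_n^2\le Cm$$

for large $n$, with $C$ independent of $p$.

Partition the cube into cells of side $1/\lceil m^{1/d}\rceil$. Call a cell *full* if each of its $r$ rescaled balls contains a negatively labeled observation. The probability of this tends to a constant $q>0$ that does not depend on $p$. By the bounded differences inequality, at least $qm/2$ cells are full with probability tending to one.

Call a uniform observation *isolated* if no other input lies within $2\delta m^{-1/d}$ of it. The expected number of nonisolated uniform observations is at most $C\delta^dm$. Choose $\delta$, independently of $p$, so that their number is at most $qm/8$ with probability at least $3/4$.

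For an isolated observation and its bump $u_i$, (4) gives $\langle\hat f_n,u_i\rangle_n=\beta_i$. By (12) and the Cauchy–Schwarz inequality,

$$\sum_{i\text{ isolated}}\beta_i^2\le\kappa\|\hat f_n\|_n^2\le C\kappa m.$$

Since $\kappa$ is proportional to $p^{2s/d-1}$, we can choose $p$ so that at most $qm/8$ isolated observations have $|\beta_i|\ge\gamma/2$. There is $v_0>0$ such that every subgradient of $\phi$ on $(-\infty,v_0)$ is at most $-\gamma/2$. Every other isolated observation with a negative label therefore has $\hat f_n(X_i)\le-v_0$.

With probability at least $1/2$, then, at least $qm/4$ cells contain such an observation in each ball. The rescaled squared seminorms of $\hat f_n$ sum to $O(m)$, because $|\hat f_n|_s^2\le C/\lambda_n$ and $t>0$. At least half of these cells thus satisfy the hypotheses of (13) with a fixed $C_0$. The volume of $\{\hat f_n<0\}$ is bounded away from zero on this event, and Bayes consistency fails. □

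4.4. *Remarks on the loss function.* Consider the least squares, modified least squares, modified Huber, exponential and logistic losses. For each of them, $\Delta Q$ dominates a multiple of the squared error of the associated probability estimate ([20], Section 3). Conversely, for constant $\eta\in(0,1)$, consistency of that estimate implies $\phi$-consistency.

The equivalence of (a) and (b) in Theorem 3.3 therefore shows that, under the approximation condition, (2) characterizes universal consistency of these probability estimates. For the hinge loss, it characterizes universal convergence in probability of $\hat f_n$ to $\operatorname{sign}(2\eta-1)$ on the set where $\eta\notin\{0,1/2,1\}$.

In this sense all the losses tolerate exactly the same regularization. With a Gaussian kernel, even the exponential loss is universally Bayes consistent at $\lambda_n=\exp(-n^{1/d})$. The stronger conditions of [20] also give convergence of the expected untruncated risk. Condition (2) is necessary for that conclusion, but we do not claim that it is sufficient.

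**5. Conclusion.** For continuous kernels with positive regularization and the approximation condition, universal $\phi$-consistency holds exactly when the degrees of freedom are $o(n)$ under every input distribution. This is also exactly when the method never overfits. The criterion is the same for all nonnegative convex calibrated losses.

For classification error alone, our result is not complete. In general we have proved that $D_n(\mu,m_n)=o(m_n)$ for all $\mu$ is sufficient when $m_n=n$, and necessary whenever $m_n/n\to\infty$. We closed this gap for least squares with every fixed universal kernel, and for every admissible loss with the kernels of Sections 4.2 and 4.3. Whether it can be closed for every pair of kernel and loss remains open. Exact interpolation, corresponding to $\lambda_n=0$, is also outside our analysis, because the continuity used in Theorem 3.1 can fail there.
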